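# Interval analysis and explicit enumeration in mixed-integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Mitsos (J Glob Optim 47:557–582, 2010) seeks to avoid enumerating the upper-level integer points by covering them with boxes, on each of which interval analysis proves a lower-level point feasible. The question considered here is whether rewriting the constraint, before the upper-level bounds are known, can keep the number of boxes small. The answer is negative in the worst case, without complexity assumptions, for every calculation made of inclusion isotone steps with at most three interval arguments. For each $\varepsilon>0$ and all large $d$, a nondecreasing constraint in $d^{O(1)}$ binary variables is constructed that has an expression of polynomial size. For every valid calculation with $s\ge3$ steps there is a host set of $2^d$ points on which the algorithm needs at least $2^{d-d^{\varepsilon}\ln^3 s}$ iterations, however the boxes are chosen. With an exact test, which costs one function evaluation, one box suffices. For a class of random sparse least-squares constraints with $m$ residuals, every valid calculation with at most $\exp(m^{1-\varepsilon})$ steps needs $2^{m^{1-\varepsilon}}$ boxes on some host set, whereas $\exp(O(m\ln m))$ steps suffice for an exact test.

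**Keywords** Bilevel program · Mixed-integer · Interval analysis · Dependency problem · Monotone circuit

## 1 Introduction

In a bilevel program, upper-level variables $\mathbf z^u$ are chosen subject to the condition that lower-level variables $\mathbf z^l$ solve a second optimization problem. Mitsos [14], extending [15], solves nonconvex mixed-integer bilevel programs by accumulating pairs of a box $Z^{u,k}$ and a point $\mathbf z^{l,k}$ such that

$$\mathbf g^{l,1}(\mathbf z^u,\mathbf z^{l,k})\le\mathbf 0\qquad\forall\,\mathbf z^u\in Z^{u,k}. \tag{1}$$

Here $\mathbf g^{l,1}$ collects the lower-level constraints that depend on the upper-level variables. Each pair bounds the lower-level optimal value on its box. So that the integer points need not be treated one at a time, (1) is verified by an interval extension over the convex hull of the box. It is noted in [14] that overestimation can make the boxes smaller than necessary.

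This loss depends on how the constraint is written. The natural interval extension of $\sum_i y_i(1-y_i)-\frac12$ proves nonpositivity on no binary box other than a single point. Yet at binary points the function equals the constant $-\frac12$. Since only integer points matter, there is great freedom in the choice of an expression. It is therefore natural to ask: *if a few boxes suffice and (1) is easy to decide, can the constraint be rewritten so that interval analysis also needs only a few boxes?*

Computing the range of a polynomial is NP-hard [10], but this says nothing about constraints whose range is easy to compute. Limits on the exactness of interval arithmetic for neural networks are given in [13]. The closest work is by Ikenmeyer et al. [12]. They show that Boolean circuits whose three-valued evaluation is exact can require exponential size, by a reduction to monotone circuits. A similar reduction for constraint propagation appears in [4]. Monotone lower bounds go back to Razborov [18] and were extended to real-valued gates in [11,17]. For polynomial-time functions they have recently been improved [5–7], reaching $2^{\Omega(\sqrt n)}$ in [19].

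Such bounds show that a short expression fails on some box. They do not by themselves exclude that it succeeds on a few large sub-boxes covering that box, which is all the algorithm needs. No earlier lower bound appears to be known for the size of such covers under arbitrary rewriting.

In this article, these covers are shown to be nearly as large as the set of integer points. For a suitable nondecreasing constraint and host set, a rewriting with $s$ operations saves at most a factor $2^{d^\varepsilon\ln^3s}$ over the enumeration of $2^d$ points (Theorem 1). The main difficulty is that the sub-boxes may be chosen with full knowledge of the instance. It is overcome by proving hardness for every sufficiently diffuse distribution of free variables, and then counting accepted boxes by an entropy argument. An exponential bound is also proved for least-squares constraints, where the threshold on the size of the expression is nearly sharp (Theorem 2). No new record for monotone circuit size is claimed.

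Section 2 contains the definitions and assumptions, and Sect. 3 an approximation lemma. The two classes of constraints are treated in Sects. 4 and 5. The results are applied to the algorithm in Sect. 6, and conclusions follow in Sect. 7.

## 2 Definitions and assumptions

Points of $\{0,1\}^n$ are identified with subsets of $[n]=\{1,\dots,n\}$.

**Definition 1** (*Boxes*) For $I\subseteq J\subseteq[n]$, the box $[I,J]$ consists of all $\mathbf y$ with $I\subseteq\mathbf y\subseteq J$. The variables in $J\setminus I$ are *free*. The convex hull of a box is a product of intervals $\{0\}$, $\{1\}$ and $[0,1]$.

**Definition 2** (*Interval program*) An interval program $\Pi$ takes these $n$ intervals as input and performs $s$ steps. Each step applies a fixed inclusion isotone map to at most three inputs or earlier results. The result is a closed interval, possibly empty or unbounded. The program *accepts* the box if its last result lies in $(-\infty,0]$. It is *valid* for $g:\{0,1\}^n\to\mathbb R$ if it accepts no box containing a point with $g>0$.

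By isotonicity, every sub-box of an accepted box is accepted.

Take any factorable expression with $s$ operations that agrees with $g$ at the binary points. Its natural interval extension is a valid program. Subexpressions may be shared, and the operations may be arbitrary functions of up to three arguments, each enclosed by the closed convex hull of its range. Coarser enclosures only accept fewer boxes. The definition also covers intersections of several enclosures, and any prescribed sequence of forward and backward propagation steps.

**Definition 3** (*Covering number*) For $E\subseteq[n]$, $N(\Pi,E)$ is the least number of accepted boxes whose union is the host set $[\emptyset,E]$. It is $+\infty$ if no such cover exists.

### 2.1 Assumptions

**Assumption 1** (*Verification*) A pair is used only if its box is accepted by an interval program that is valid for the constraint at the given lower-level point.

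**Assumption 2** (*Order of choices*) The program may depend on the constraint and on the lower-level point in any way, but it is fixed before the host set is chosen.

Some restriction like Assumption 2 is necessary, because a single known box can be built into an expression. The choice of the boxes is not restricted.

## 3 Approximation of interval programs

The following form of the theorem of Frankston et al. [9] is used.

**Lemma 1** (Spread sets) *There is an absolute constant $K_0$ with the following property. Let $\mathsf S$ be a random subset of a finite set, with $1\le|\mathsf S|\le w$ and $\Pr(T\subseteq\mathsf S)\le\kappa^{-|T|}$ for all $T$. Select each element independently with probability $\theta$, where $\theta\kappa\ge K_0\ln(2w)$. Then, with probability at least $1/2$, the selected set contains a possible value of $\mathsf S$.*

The next lemma adapts the approximation method [18] with robust sunflowers [8] to interval endpoints.

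**Lemma 2** (Approximation) *Let $n\ge6$, let $c\ge1$ be an integer, and let $\ell=6c$, $\Lambda\ge1$ and $\delta>0$. Let $\mathsf B$ and $\mathsf E$ be random subsets of $U\subseteq[n]$ such that:*

(A) *$\Pr(S\subseteq\mathsf B)\le(4\Lambda)^{-|S|}$ whenever $1\le|S|\le\ell$.*

(B) *Let $1\le j\le\ell$, and let $\mathcal F$ be a family of more than $\Lambda^j$ subsets of $U$ of size $j$. Then there are a set $C$ with $|C|<j$ and a nonempty family $\mathcal F'\subseteq\mathcal F$ of supersets of $C$ such that, with probability at least $1-\delta$, some $S\in\mathcal F'$ satisfies $S\setminus C\subseteq\mathsf E$.*

*Fix disjoint $I,O\subseteq[n]$ and put $Q(E)=[I,(I\cup E)\setminus O]$. If a program with $s\le e^c$ steps never accepts $Q(\mathsf B)$, then it accepts $Q(\mathsf E)$ with probability at most $n^{8c}\delta$.*

*Proof* Represent an interval $J$ by $(\sup(-J),\sup J)\in[-\infty,\infty]^2$. Conversely, let a pair $(a,a')$ stand for $\{u\in\mathbb R:-a\le u\le a'\}$. Each step then becomes two nondecreasing operations with at most six arguments. Let $F(E)$ be the upper endpoint of the last result on $Q(E)$. By hypothesis, $F(\mathsf B)>0$ always.

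Say that a nondecreasing function $f:2^U\to[-\infty,\infty]$ has *width* at most $j$ if every $E$ has a subset $S$ with $|S|\le j$ and $f(S)=f(E)$. The input endpoints have width at most 1. A nondecreasing operation applied to six functions of width at most $c$ gives width at most $\ell$.

Suppose that $f$ has width at most $j$, where $1\le j\le\ell$. For $|C|<j$, let $\alpha(C)$ be the largest value $\tau$ of $f$ with $\Pr(f(\mathsf E\cup C)<\tau)\le\delta$. Note that $\alpha(C)\ge f(C)$. The function

$$f'(E)=\max\{\alpha(C):C\subseteq E,\ |C|<j\}$$

is nondecreasing and has width at most $j-1$. A union bound over $C$ gives

$$\Pr\big(f'(\mathsf E)>f(\mathsf E)\big)\le(n+1)^{j-1}\delta. \tag{2}$$

Let $\mathcal F$ consist of the sets $S$ of size $j$ with $f'(S)<f(S)$. Suppose that $|\mathcal F|>\Lambda^j$. Take $C$ and $\mathcal F'$ from (B), and let $S$ minimize $f$ on $\mathcal F'$. Then $f(\mathsf E\cup C)\ge f(S)$ with probability at least $1-\delta$. Hence $f'(S)\ge\alpha(C)\ge f(S)$, a contradiction. Thus $|\mathcal F|\le\Lambda^j$.

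If $f'(\mathsf B)<f(\mathsf B)$, choose $S\subseteq\mathsf B$ with $|S|\le j$ and $f(S)=f(\mathsf B)$. Then $f'(S)<f(S)$, which forces $|S|=j$ and $S\in\mathcal F$. By (A),

$$\Pr\big(f'(\mathsf B)<f(\mathsf B)\big)\le4^{-j}. \tag{3}$$

Now process the $2s$ operations in order. Apply each to the approximations of its arguments, and reduce the width from $\ell$ to $c$ as above. Finally, reduce the width of the output from $c$ to 0, which gives a constant $\tau$.

The events (3) have total probability at most $2s\,4^{-c}/3+1/3<1$. Outside them, monotonicity gives $\tau\ge F(\mathsf B)$, so $\tau>0$. The events (2) have total probability at most $(2s+1)(n+1)^\ell\delta\le n^{8c}\delta$. Outside them, $F(\mathsf E)\ge\tau>0$, so $Q(\mathsf E)$ is not accepted. □

## 4 A nondecreasing constraint

Fix an integer $h\ge4$. In this section $d$ is sufficiently large, and implied constants depend only on $h$. Choose a prime $q\in[d^{10},2d^{10}]$ and set

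$$D=\lceil h\,d^{1/h}\rceil,\qquad X=\mathbb F_q^h,\qquad n=q^h.$$

There is one binary variable for each point of $X$. Call $\mathbf y\subseteq X$ *dependent* if the evaluations at its points are linearly dependent functionals on the polynomials of total degree at most $D$. Define

$$g_1(\mathbf y)=\begin{cases}1&\text{if }\mathbf y\text{ is dependent},\\-1&\text{otherwise}.\end{cases}$$

The function $g_1$ is nondecreasing, so its maximum on a box is its value at the upper corner. Gaussian elimination gives a Boolean circuit of size $n^{O(1)}$ for it. Replacing conjunction by $uv$ and negation by $1-u$ gives a factorable expression of size $n^{O(1)}$.

Rank functions are also used in [5]. The polynomial curves below are borrowed from Andreev [1], and the interpolation argument from Sudan [20].

**Lemma 3** (Feasible host sets) *Let $x_1,\dots,x_d$ be independent and uniform in $X$. With probability $1-o(1)$ they are distinct and form a set that is not dependent.*

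*Proof* The polynomials form a space of dimension $\binom{D+h}{h}\ge d$. Hence, for $j<d$, a nonzero polynomial vanishes at $x_1,\dots,x_j$. It vanishes at $x_{j+1}$ with probability at most $D/q$. If it does not, evaluation at $x_{j+1}$ lies outside the span of the earlier evaluations. The total failure probability is at most $dD/q=o(1)$. □

Fix a valid program $\Pi$ for $g_1$ with $s\ge3$ steps and $d^{3/h}\ln^3s<d$. Put

$$c=\lceil\ln s\rceil,\quad \ell=6c,\quad k=\ell D,\quad t_1=\lceil k\ln^3d\rceil,\quad\lambda=\lceil c\ln^2d\rceil,$$

$$t_0=\lambda t_1,\qquad M=\lceil17\,t_1\ln d\rceil,\qquad t=2Mt_0.$$

Then $k\le d$ and

$$t=O(c^3d^{2/h}\ln^9d). \tag{4}$$

Given $\mathbf y\subseteq X$, call a tuple of points *$\mathbf y$-accepted* if $\Pi$ accepts $[\mathbf y,\mathbf y\cup T]$, where $T$ is the set of its entries. Subtuples and permutations of such a tuple are again $\mathbf y$-accepted.

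The proof has three parts. First, samples from any diffuse distribution are rarely accepted. Second, this implies that the accepted $t$-tuples are scarce enough for a union bound. Third, it follows that an accepted box contains very few typical points of a random host set.

Below, $\mathrm{KL}$ denotes relative entropy and $\upsilon$ the uniform distribution on $X$.

**Lemma 4** (Diffuse samples) *Let $\mathbf y\subseteq X$, and let $\nu$ be a distribution on $X$ with $\mathrm{KL}(\nu\|\upsilon)\le4\ln d$. Then $t_0$ independent samples from $\nu$ are $\mathbf y$-accepted with probability at most $e^{-\lambda/4}$.*

*Proof* Since $-z\ln z\le1$, the expectation under $\nu$ of $\max\{0,\ln(n\nu(x))\}$ is at most $4\ln d+1$. By Markov's inequality, the points with $\nu(x)\le e^2d^8/n$ carry at least half of the mass. List them in decreasing order of mass, and put $\beta=1/(2+2\ln n)$. By the bound on the harmonic sum, for some $i$ the $i$th point has mass at least $\beta/i$. The first $i$ points form a set $U$ with

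$$\nu(x)\ge\beta/|U|\quad(x\in U),\qquad |U|\ge\beta n/(e^2d^8). \tag{5}$$

Let $\mathsf E$ be the set of samples that lie in $U$, and put $\Lambda=|U|/(40k)$. The hypotheses of Lemma 2 are now verified.

*Condition* (A). Put $L=\lceil4kn/|U|\rceil$. By (5), $L\le q$. Choose a curve $\mathbb F_q\to X$ whose coordinates are independent uniform polynomials of degree less than $\ell$. Its values at $L$ fixed distinct arguments are uniform and $\ell$-wise independent.

The number of these values that lie in $U$ has mean at least $4k$ and variance at most its mean. By Chebyshev's inequality it is less than $k$ with probability at most $1/4$. Two values coincide with probability at most $L^2/n\le1/4$. Let $\mathsf B$ be the set of values in $U$, conditioned on $|\mathsf B|\ge k$. This event has probability at least $1/2$, so for $1\le|S|\le\ell$,

$$\Pr(S\subseteq\mathsf B)\le2(L/n)^{|S|}\le(10k/|U|)^{|S|}=(4\Lambda)^{-|S|}.$$

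Restricted to the curve, polynomials of degree at most $D$ span a space of dimension at most $D(\ell-1)+1<k$. Hence $\mathsf B$ is dependent, and so is $\mathbf y\cup\mathsf B$. By validity, $[\mathbf y,\mathbf y\cup\mathsf B]$ is never accepted.

*Condition* (B). Given $\mathcal F$, let $\mathcal F_C$ consist of the members containing $C$. Choose $C$ to maximize $|\mathcal F_C|\Lambda^{|C|}$, and take $\mathcal F'=\mathcal F_C$. The maximum exceeds $\Lambda^j$, so $\mathcal F'$ is nonempty and $|C|<j$. By maximality, for uniform $S\in\mathcal F'$ the set $S\setminus C$ satisfies the hypothesis of Lemma 1 with $\kappa=\Lambda$. Put $\theta=K_0\ln(2\ell)/\Lambda\le1/2$.

Split the samples into $\lambda$ groups of size $t_1$. Extend one group to an infinite sequence of samples, and take its first $P$ terms, where $P$ is an independent Poisson variable of mean $t_1/4$. These terms include the points $x\in U$ independently, with probabilities

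$$1-e^{-t_1\nu(x)/4}\ge1-e^{-2\theta}\ge\theta.$$

The first inequality follows from (5), because $\beta^{-1}\ln(2\ell)=O(\ln^2d)$. Also $\Pr(P>t_1)\le1/4$. By Lemma 1, each group therefore contains some $S\setminus C$ with probability at least $1/4$. Thus (B) holds with $\delta=(3/4)^\lambda$.

If the samples are $\mathbf y$-accepted, then $[\mathbf y,\mathbf y\cup\mathsf E]$ is accepted. By Lemma 2 with $I=\mathbf y$ and $O=\emptyset$, this has probability at most $n^{8c}(3/4)^\lambda$. This is at most $e^{-\lambda/4}$, since $c\ln n=o(\lambda)$ and $\ln(4/3)>1/4$. □

The next proof uses the conditioning argument familiar from finite de Finetti theorems, see, e.g., [3].

**Lemma 5** (Scarcity of accepted tuples) *For every $\mathbf y\subseteq X$, the fraction of tuples in $X^t$ that are $\mathbf y$-accepted is less than $d^{-t}$.*

*Proof* Suppose otherwise, and let $(\xi_1,\dots,\xi_t)$ be a uniform $\mathbf y$-accepted tuple. Its law is exchangeable. With $H$ denoting entropy, put

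$$a_j=\ln n-H(\xi_{j+1}\mid\xi_1,\dots,\xi_j),\qquad0\le j<t.$$

These numbers are nonnegative and nondecreasing, and their sum is at most $t\ln d$. Hence $a_{t/2}\le2\ln d$. Since $t/2=Mt_0$, there is $j\le t/2-t_0$ with

$$a_{j+t_0}-a_j\le2(\ln d)/M.$$

Condition on $\xi_1,\dots,\xi_j$. Let $\pi$ be the conditional law of the next $t_0$ entries, and let $\nu$ be their common marginal. Averaging over the conditioning, the chain rule gives

$$\mathbb E\,\m{KL}(\nu\|\upsilon)=a_j\le2\ln d,$$

$$\mathbb E\,\mathrm{KL}(\pi\|\nu^{\otimes t_0})=\sum_{i=0}^{t_0-1}(a_{j+i}-a_j)\le\frac{2t_0\ln d}{M}.$$

Divide each relative entropy by its bound and add the two. The sum has mean at most 2, so for some value of $(\xi_1,\dots,\xi_j)$,

$$\mathrm{KL}(\nu\|\upsilon)\le4\ln d,\qquad\mathrm{KL}(\pi\|\nu^{\otimes t_0})\le\frac{4t_0\ln d}{M}<\frac\lambda4.$$

The law $\pi$ is supported on $\mathbf y$-accepted tuples. Their probability under $\nu^{\otimes t_0}$ is therefore at least $\exp(-\mathrm{KL}(\pi\|\nu^{\otimes t_0}))>e^{-\lambda/4}$. This contradicts Lemma 4. □

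**Theorem 1** (Nearly complete enumeration) *Fix $h\ge4$. Let $\Pi$ be a valid program for $g_1$ with $s\ge3$ steps, and let $E$ consist of $d$ independent uniform points of $X$. With probability $1-o(1)$ as $d\to\infty$, uniformly in $\Pi$, the host set $[\emptyset,E]$ has $2^d$ points, $g_1=-1$ on it, and*

$$N(\Pi,E)\ \ge\ 2^{\,d-d^{3/h}\ln^3s}.$$

*Proof* The first two claims follow from Lemma 3. The bound is trivial unless $d^{3/h}\ln^3s<d$, so the preceding lemmas may be used.

Let $x_1,\dots,x_d$ be the sampled points, and write $\mathbf y_I=\{x_i:i\in I\}$. Call $I\subseteq[d]$ *exceptional* if some $t$ points with distinct indices outside $I$ form a $\mathbf y_I$-accepted tuple. Conditionally on the points indexed by $I$, the others are independent and uniform. By Lemma 5,

$$\Pr(I\text{ is exceptional})\le\binom dt d^{-t}\le\frac1{t!}.$$

Thus, with probability at least $1-2/t!=1-o(1)$, at least $2^{d-1}$ sets $I$ are not exceptional. Assume this, and assume that the $x_i$ are distinct.

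Consider an accepted box in the host set, with upper corner $J$. If it contains $\mathbf y_I$ and $|J\setminus\mathbf y_I|\ge t$, then $I$ is exceptional, because sub-boxes are accepted. The box therefore contains at most $\sum_{i<t}\binom di\le d^t$ points $\mathbf y_I$ with $I$ not exceptional. Consequently,

$$N(\Pi,E)\ge2^{d-1}d^{-t}.$$

Finally, (4) and $c\le2\ln s$ give $1+t\log_2d\le d^{3/h}\ln^3s$ for large $d$. □

In particular, $2^{d-o(d)}$ boxes are needed for every expression of polynomial size. For $h\ge7$ the same holds up to size $\exp(d^{1/3-2/h})$.

## 5 Least-squares constraints

The constraint $g_1$ was designed for the purpose. An exponential loss also occurs for a standard functional form.

Fix an integer $\Delta\ge8$, let $m$ be sufficiently large, and put $n=m^3$ and $b=\Delta\sqrt m$. Let $\mathbf A\in\{0,1\}^{m\times n}$ have independent columns, each with a uniformly chosen support of size $\Delta$. Define

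$$g_2(\mathbf y)=\tfrac12mb^2-\|\mathbf A\mathbf y-b\mathbf 1\|_2^2.$$

Maximizing $g_2$ over the convex hull of a box is a convex quadratic program.

For a set $S$ of columns, let $R(S)$ be the union of their supports. For a set $W$ of rows, let $E(W)$ be the set of columns whose support meets $W$. Let $\mathsf W$ contain each row independently with probability $p=1/(8\Delta^2)$. The parameters of this section are

$$\sigma=m^{1-7/\Delta},\quad c=\lceil\sigma\rceil,\quad\ell=6c,\quad\gamma=m^{-3/\Delta},\quad\rho=m^{-3/2}.$$

**Lemma 6** (Properties of the matrix) *With probability $1-o(1)$, $\mathbf A$ has both of the following properties:*

1. *Every set of at most $\gamma m$ rows contains the supports of fewer than $m$ columns.*
2. *If the entries of $\mathbf y\in\{0,1\}^n$ are independently 1 with probability $\rho$, then $\|\mathbf A\mathbf y-b\mathbf 1\|_2\le b\sqrt m/4$ with probability at least $1/2$.*

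*Proof* Property 1 fails with probability at most $2^m\binom nm\gamma^{\Delta m}\le2^m/m!$.

Over the joint choice of $\mathbf A$ and $\mathbf y$, each entry of $\mathbf A\mathbf y$ is binomial with mean $b$. Hence $\mathbb E\|\mathbf A\mathbf y-b\mathbf 1\|_2^2\le mb$. Two applications of Markov's inequality show that property 2 fails with probability at most $32/b$. □

Fix such a matrix. The next proof passes from columns to rows, much as edges are replaced by vertices in [7], and uses a random partition as in [2].

**Lemma 7** (Verification of condition (B)) *Put $\omega=\ln^2m$ and $\kappa=4m\omega$. Then $\mathsf E=E(\mathsf W)$ satisfies* (B) *with $U=[n]$,*

$$\Lambda=\kappa\omega^\Delta,\qquad\delta=3\exp(-\gamma^2m/4).$$

*Proof* For a set $C$ of columns and a set $V$ of rows, put

$$\mathcal F_{C,V}=\{S\in\mathcal F:C\subseteq S,\ V\subseteq R(S)\}.$$

Choose $(C,V)$ to maximize $|\mathcal F_{C,V}|\kappa^{|C|}\omega^{|V|}$, and take $\mathcal F'=\mathcal F_{C,V}$. The maximum exceeds $\Lambda^j$. Hence $\mathcal F'$ is nonempty, $|V|\le\Delta j\le\gamma m/2$, and $|C|<j$. For uniform $S\in\mathcal F'$, and sets $T$ and $G$ disjoint from $C$ and $V$ respectively, maximality gives

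$$\Pr\big(T\subseteq S,\ G\subseteq R(S)\big)\le\kappa^{-|T|}\omega^{-|G|}. \tag{6}$$

Make $r=\lfloor4pm\rfloor$ copies of every row. Let $\mathsf S$ consist of $S\setminus C$ and one independent uniform copy of each row in $R(S)\setminus V$. By (6) and $\omega r\le\kappa$, any given $i$ elements lie in $\mathsf S$ with probability at most $(\omega r)^{-i}$. Moreover, $1\le|\mathsf S|\le(\Delta+1)\ell$. Lemma 1 applies with $\theta=1/(4m)$, since $\theta\omega r\ge p\omega/2$. Under this selection, a given row has a selected copy with probability at most $\theta r\le p$.

Now color the columns independently and uniformly with $4m$ colors. By the preceding paragraph, each color has probability at least $1/2$ of the following event: some $S\in\mathcal F'$ has $S\setminus C$ entirely of that color and $R(S)\subseteq\mathsf W\cup V$. With probability at least $1/3$, this event occurs for at least $m$ colors.

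Let $\mathcal G$ consist of the row sets $W^*$ for which there are $m$ members $S\in\mathcal F'$ with pairwise disjoint $S\setminus C$ and with $R(S)\subseteq W^*\cup V$. Thus $\Pr(\mathsf W\in\mathcal G)\ge1/3$. For a product measure on $m$ coordinates and the Hamming distance, [21, Proposition 2.1.1] states that

$$\Pr\big(\operatorname{dist}(\mathsf W,\mathcal G)\ge u\big)\le e^{-u^2/m}/\Pr(\mathsf W\in\mathcal G).$$

Hence, with probability at least $1-\delta$, some $W^*\in\mathcal G$ satisfies $|W^*\setminus\mathsf W|\le\gamma m/2$.

Consider the $m$ disjoint sets $S\setminus C$ belonging to this $W^*$. Any of their columns outside $E(\mathsf W)$ has its support in $(W^*\setminus\mathsf W)\cup V$, a set of at most $\gamma m$ rows. By property 1 there are fewer than $m$ such columns. One of the sets $S\setminus C$ therefore lies in $E(\mathsf W)$. □

**Theorem 2** (Least-squares constraints) *Fix $\Delta\ge8$, and let $\mathbf A$ have the properties in Lemma 6.*

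1. *Let $\Pi$ be a valid program for $g_2$ with at most $e^\sigma$ steps, where $\sigma=m^{1-7/\Delta}$. With probability $1-o(1)$ as $m\to\infty$, $g_2\le-mb^2/4$ on the convex hull of $[\emptyset,E(\mathsf W)]$, and $N(\Pi,E(\mathsf W))\ge2^\sigma$.*
2. *There is an expression with $\exp(O(m\ln m))$ operations that agrees with $g_2$ at binary points and whose interval upper bound equals the maximum of $g_2$ on every box.*

*Proof* With probability $1-o(1)$, $|\mathsf W|\le m/(4\Delta^2)$. For $\mathbf y\ge\mathbf 0$ supported on $E(\mathsf W)$,

$$\mathbf 1^{\mathrm T}\mathbf A\mathbf y=\Delta\sum_iy_i\le\Delta\sum_{v\in\mathsf W}(\mathbf A\mathbf y)_v\le\Delta\sqrt{|\mathsf W|}\,\|\mathbf A\mathbf y\|_2.$$

Expanding the square and minimizing over $\|\mathbf A\mathbf y\|_2$ gives

$$\|\mathbf A\mathbf y-b\mathbf 1\|_2^2\ge mb^2-b^2\Delta^2|\mathsf W|\ge\tfrac34mb^2,$$

which proves the bound on $g_2$.

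Let $\mathsf B$ be the random point in property 2, conditioned on the event stated there. Then $\Pr(S\subseteq\mathsf B)\le(2\rho)^{|S|}$ for nonempty $S$. Since $\rho\Lambda\to0$, condition (A) holds.

Fix disjoint $I,O$ with $|I|+|O|\le c$. The point $(I\cup\mathsf B)\setminus O$ differs from $\mathsf B$ in at most $c\le m/4$ coordinates. Its residual has norm at most $b\sqrt m/4+c\sqrt\Delta\le b\sqrt m/2$, so $g_2>0$ there. Hence $Q(\mathsf B)$ is never accepted.

There are at most $(2n+1)^c$ pairs $(I,O)$. By Lemmas 2 and 7, the probability that $Q(E(\mathsf W))$ is accepted for any of them is at most

$$(2n+1)^cn^{8c}\delta=\exp\!\big(O(m^{1-7/\Delta}\ln m)-m^{1-6/\Delta}/4\big)=o(1).$$

Otherwise every accepted sub-box fixes more than $c$ free variables of the host set. It then contains a fraction less than $2^{-c}$ of the points, which proves claim 1.

For claim 2, let $\mathbf A_i$ be column $i$ and let $\mathbf u$ range over $\{0,\dots,n\}^m$. Set $w_0(\mathbf 0)=1$ and $w_0(\mathbf u)=0$ otherwise. Define

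$$w_i(\mathbf u)=\max\{(1-y_i)\,w_{i-1}(\mathbf u),\ y_i\,w_{i-1}(\mathbf u-\mathbf A_i)\},$$

with value 0 for arguments out of range. All these intervals are nonnegative. By induction, the upper endpoint for $w_i(\mathbf u)$ is 1 if some point of the box satisfies $\sum_{j\le i}y_j\mathbf A_j=\mathbf u$, and 0 otherwise. Put $\phi(\mathbf u)=\frac12mb^2-\|\mathbf u-b\mathbf 1\|_2^2$ and $\phi_0=\min_{\mathbf u}\phi(\mathbf u)$. The expression

$$\phi_0+\max_{\mathbf u}\,(\phi(\mathbf u)-\phi_0)\,w_n(\mathbf u)$$

has the required properties and $O(n(n+1)^m)$ operations. □

Since $\Delta$ is arbitrary, the exponent of $m$ in the two size bounds can be made to agree as closely as desired. Note also that $g_2$ is negative on the whole convex hull of the host set. The loss is thus due to interval analysis alone, and not to the relaxation of integrality.

## 6 Consequences for the algorithm

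Let $g$ be $g_1$ or $g_2$, and let $\Gamma>0$ exceed its maximum. Consider the bilevel program

$$\begin{aligned}\min_{\mathbf y^u,\,y^l}\quad&y^l\\ \text{s.t.}\quad&y^l\in\arg\min_{y^m\in\{0,1\}}\{-y^m:\ g(\mathbf y^u)-\Gamma(1-y^m)\le0\},\\&\mathbf y^u\in[\emptyset,E].\end{aligned}\tag{7}$$

It has bounded host sets and no continuous variables, so Assumptions 1–3 of [14] hold. At the lower-level point 1, condition (1) says that $g\le0$ on the box.

**Theorem 3** (Number of iterations) *Suppose that $g<0$ on $[\emptyset,E]$. Apply Algorithm 1 of* [14] *to* (7), *with tolerances as required there and $\varepsilon_f^u,\varepsilon_f^l<1$.*

1. *If Subroutine 1 of* [14] *tests* (1) *exactly, the algorithm terminates after generating one pair.*
2. *If boxes paired with the lower-level point 1 must be accepted by $\Pi$, termination requires at least $N(\Pi,E)$ iterations, however the boxes are chosen.*

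*Under Assumptions 1 and 2, the bounds of Theorems 1 and 2 are therefore lower bounds on the number of iterations.*

*Proof* Both lower-level points are feasible throughout the host set, and only $y^l=1$ is optimal within the tolerance. Every upper bound obtained is therefore 1.

The first iteration generates the lower-level point 1, and the first trial box of Subroutine 1 is the entire host set. An exact test accepts it. The resulting cut forces $y^l=1$ in the next lower bounding problem, and the algorithm terminates.

For claim 2, cuts from the lower-level point 0 are redundant. Suppose that some $\mathbf y^u$ in the host set lies in no box paired with the point 1. Then $(\mathbf y^u,0)$ is feasible in the lower bounding problem, so the lower bound is at most 0 and the algorithm cannot terminate. The accepted boxes must thus cover the host set, and each iteration adds one box. □

The dependence on $E$ can be moved into the upper-level objective. Take the host set $\{0,1\}^n$ and the objective $y^l+\sum_{i\notin E}y_i^u$. The proof of claim 2 again shows that $[\emptyset,E]$ must be covered, and the nonempty intersection of an accepted box with this face is accepted. The same lower bounds therefore hold for instances that share their constraints and host sets and differ only in a linear upper-level objective.

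## 7 Conclusions

Interval analysis over the upper-level integer variables can force nearly complete enumeration, even when one box suffices and its feasibility follows from one function evaluation. For the constraint of Sect. 4, no rewriting of polynomial size that is fixed in advance prevents this. For the least-squares constraints of Sect. 5, a rewriting that avoids exponentially many boxes needs almost the same exponent as dynamic programming over the residuals.

The results are asymptotic and concern constructed host sets, so they do not contradict the good performance reported in [14] on small problems. They also do not cover tests outside Definition 2, such as evaluation at a corner, centered forms or convex optimization. These tests, and cuts that keep the constraint itself in a disjunction [16], are the natural remedies. It would be interesting to know whether $\ln^3s$ in Theorem 1 can be replaced by $\ln s$, and whether a similar bound holds when the boxes are verified by linear programming relaxations.
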